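# Sharp Limits on Error-Based Safety Buffers for Adaptive Control Without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the safety buffer of an adaptive controller can become when no excitation is assumed and constraint violations may be at most $\gamma$ times the size of the disturbances and noise.

We first give the least restrictive safety filter with gain $\gamma$ for sampled-data nonlinear plants with output feedback and a totally bounded family of uncertainties. If the filter is feasible and the constrained signal is measured exactly, its buffer vanishes once $\gamma$ is twice the gain of a predictor that knows the parameters.

We then treat detectable linear plants with known initial state, disturbances in every state direction, and exogenous uncertainties with bounded derivatives. At every gain above the known-parameter optimum, we determine the smallest worst-case asymptotic buffer over all deterministic filters. It is the value of a non-causal estimation problem, and assuming persistent excitation does not reduce it. In particular, the factor two is sharp.

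Finally, we consider discrete-time linear plants with state feedback, bounded matched uncertainty, independently actuated linear constraints, and no zero at 1. For these we give a necessary and sufficient condition for safely recovering the ideal trajectory.

## I. Introduction

A controller that must respect a state constraint before it has learned the plant has to keep some distance from the boundary. A central question in safe adaptive control is whether this buffer can eventually be removed without persistent excitation and without high gain.

Adaptive and robust adaptive control barrier functions (CBFs) [2], [3] use a buffer that shrinks with a larger adaptation rate or with informative data. Fisher, Autenrieb, and Annaswamy [1] tie the buffer to the tracking error. For noise-free plants with matched uncertainties and accessible states, their buffer decays to a chosen positive constant without excitation. They leave open unmatched uncertainties, output feedback, plants that are not feedback linearizable, and the effects of sampling.

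Later work refines the certificates [4], [5], incorporates backup controllers [6], ranks banks of models by prediction error [7], or explores actively [8]. Other fundamental limits are studied in [9], on the information available before a safe controller must commit, and in [10], on the optimal peak of a scalar adaptive system. To our knowledge, none of these works determines how much gain a vanishing buffer requires.

In this paper, gain is measured as in input-to-state safety [11]. The contributions are as follows.

1. For nonlinear plants with totally bounded uncertainty, a feasible filter can make its buffer vanish at gain $2\gamma_0+\gamma_1$ (Theorem 1). Here $\gamma_0$ is the gain for predicting the constraint with known parameters. The gain $\gamma_1$ is for reconstructing it afterwards, and is zero under exact measurement.
2. For the linear class of Section IV, we find the smallest asymptotic buffer at every gain above $\gamma_0$ (Theorem 2). With noisy sensors, it vanishes at a finite gain exactly when a frequency-domain condition holds. A CBF inequality in which the uncertainty appears directly never meets this condition. In the scalar case without imaginary-axis zeros, we find its decay rate and leading constant.
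3. For a discrete-time counterpart of the first problem in [1], the ideal trajectory can be recovered exactly when the known-parameter gain is doubled and certain real unstable zeros are absent (Theorem 3).

Several ingredients come from earlier work. Scoring a model by the smallest disturbance that explains the data is used in multiple-model control [12]. Monotone scores underlie hysteresis switching [13], and Sokolov [14] obtained near-optimal asymptotic regulation without identification. Related factors of two occur between the radius and diameter of information [15], in agnostic learning with abstention [16], and in exact differentiation [17]. We also use Kolmogorov's inequality [18] in the manner of Stechkin [19], and a positive-controllability argument in the spirit of [20].

Section II states the problems, and Sections III–V solve them. Section VI gives an example and discusses limitations. All proofs are in the Appendix.

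## II. Preliminaries and Statement of the Problem

### II.A. Definitions and Notation

The Euclidean norm is $|\cdot|$, the supremum norm of a signal is $\|\cdot\|$, and $\dagger$ denotes the Moore–Penrose inverse. Vector inequalities are componentwise. We use the following classical result.

**Kolmogorov's inequality** [18]. Let $z:\mathbb R\to\mathbb R$ be bounded, with $z^{(N-1)}$ Lipschitz. For $0<j<N$,
$$
\|z^{(j)}\|\le \kappa_{N,j}\|z\|^{1-j/N}\|z^{(N)}\|^{j/N},\qquad \kappa_{N,j}=\frac{K_{N-j}}{K_N^{1-j/N}}, \tag{1}
$$
where $K_i=\frac4\pi\sum_{l\ge0}\big(\frac{(-1)^l}{2l+1}\big)^{i+1}$. Equality holds for the Euler spline. This is a periodic function of zero mean that can be rescaled to have any positive $\|z\|$ and $\|z^{(N)}\|$.

### II.B. Statement of the Problem

Consider the plant
$$
\dot x=f(t,x,u)+EF(t,x,u,\theta)+Gd,\qquad y=g(x)+Dn,\qquad x(0)=x_0+G_0(\xi(\theta)+d_0). \tag{2}
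$$
The constant $\theta\in\Theta$ is unknown. So is the perturbation $w=(d_0,d,n)$, whose components are bounded and Borel, with $\|w\|=\max\{|d_0|,\|d\|,\|n\|\}$. Their true values are $\theta_*$ and $w_*$. No bound on $\|w_*\|$ is given. Taking $G_0=0$ makes the initial state known. We assume that $f$ and $F$ are Borel and that solutions exist uniquely for all $t\ge0$.

The input is held at $u_k\in\mathcal U$ on $[t_k,t_{k+1})$, where $t_k=k\tau$ and $\tau>0$ is fixed. The *record* at $t_k$ consists of the past inputs and of $y$ on $[0,t_k]$.

**Assumption 1.** The range of $E$ lies in the range of $G$, and $\Theta$ is totally bounded in the pseudometric
$$
\rho(\theta,\theta')=\max\Big\{|\xi(\theta)-\xi(\theta')|,\ \sup_{t,x,u}\big|G^\dagger E\,[F(t,x,u,\theta)-F(t,x,u,\theta')]\big|\Big\}<\infty .
$$

This covers bounded regressors with bounded parameters, and uncertain input matrices when $\mathcal U$ is bounded. On a compact domain of $(x,u)$, it also covers continuous nonlinear parametrizations over compact sets, and all functions with a given bound and Lipschitz constant. No matching condition is imposed.

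The constraint on the $k$th interval is $M_k\ge0$. The *margin* $M_k$ is a given real functional of $\theta$, $u_k$, and the state on $[t_k,t_{k+1}]$. Examples are $\min_{t\in[t_k,t_{k+1}]}h(x(t))$ and the slack in a CBF inequality. Given the past inputs, $M_k(\theta,w,u)$ denotes the margin that results from $(\theta,w)$ and $u_k=u$.

A *filter* is a deterministic rule that selects $u_k$ from the record and from commands $u^c_0,\dots,u^c_k\in\mathcal U$.

**Definition 1 ($\gamma$-Safety).** A filter is *$\gamma$-safe* if $M_k\ge-\gamma\|w_*\|$ for all $k$, $\theta_*$, $w_*$, and commands.

**Definition 2 (Buffer).** The *buffer* is $\Delta_k=M_k$ if $u_k\ne u_k^c$, and $\Delta_k=0$ otherwise.

A $\gamma$-safe filter satisfies the constraint exactly when $w_*=0$. Its buffer is the margin it leaves unused when it overrides the command.

**Problem 1 (Vanishing Buffer).** Find a gain at which $\Delta_k\to0$ in every run of (2) with $w_*=0$.

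**Problem 2 (Smallest Buffer).** For linear plants, find the least worst-case value of $\limsup_k\Delta_k$ with $w_*=0$, over all $\gamma$-safe filters.

**Problem 3 (Ideal Trajectory).** Determine when a $\gamma$-safe controller can make the state converge to the trajectory of a known-parameter design.

## III. Safe Adaptive Control for Nonlinear Plants

### III.A. Filter Design

Let $\mathcal W_k$ be the set of pairs $(\theta,w)$ that reproduce the record at $t_k$. Define
$$
e_k(\theta)=\inf\{\|w\|:(\theta,w)\in\mathcal W_k\},\qquad
L_k(u)=\inf_{(\theta,w)\in\mathcal W_k}\big[M_k(\theta,w,u)+\gamma\|w\|\big]. \tag{3}
$$
Thus $e_k(\theta)$ is the error of the model $\theta$ so far. The filter is
$$
u_k=u_k^c\ \text{ if }L_k(u_k^c)\ge0,\qquad L_k(u_k)=0\ \text{ otherwise}. \tag{4}
$$

**Assumption 2.** Whenever $L_k(u^c_k)<0$, some $u\in\mathcal U$ satisfies $L_k(u)=0$.

This feasibility condition plays the role of the CBF assumption in [1]. It holds if $\mathcal U$ is connected, $L_k$ is continuous, and some input is $\gamma$-safe for all of $\mathcal W_k$. It is automatic in Section IV and is not needed in Section V.

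**Definition 3 (Prediction and Reconstruction Gains).** A number $\gamma_0>0$ is a *prediction gain* if, for every $\theta$ and $k$, there is a function $\widehat M_k^\theta(u)$ of the record at $t_k$ such that
$$
|M_k(\theta,w,u)-\widehat M^\theta_k(u)|\le\gamma_0\|w\|\quad\text{for all }(\theta,w)\in\mathcal W_k,\ u\in\mathcal U .
$$
A number $\gamma_1\ge0$ is a *reconstruction gain* with lag $J\ge1$ if, for every $k$, there is a function $\check M_k$ of the record at $t_{k+J}$ such that
$$
|M_k(\theta,w,u_k)-\check M_k|\le\gamma_1\|w\|\quad\text{for all }(\theta,w)\in\mathcal W_{k+J}.
$$

If $\theta_*$ were known, enforcing $\widehat M_k^{\theta_*}\ge0$ would be $\gamma_0$-safe with no noise-free buffer. For Lipschitz dynamics and margins, a finite $\gamma_0$ exists by Gronwall's inequality if the state is measured. The same holds if the state has a known-parameter observer with error $O(\|w\|)$. If the margin is a functional of exactly measured signals, then $\gamma_1=0$.

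The following property of the model errors drives the analysis.

**Lemma 1.** Under Assumption 1, in every run, $e_k(\theta)$ is nondecreasing in $k$, 1-Lipschitz in $\theta$, and bounded by $W:=\|w_*\|+\operatorname{diam}\Theta$. It converges uniformly on $\Theta$. Consequently there are $\varepsilon_k\to0$ with the following property: for every $(\theta,w)\in\mathcal W_k$ and every $j\ge k$, some $(\theta,w')\in\mathcal W_j$ has $\|w'\|\le\|w\|+\varepsilon_k$.

Our main result for Problem 1 is as follows.

**Theorem 1.** Let Assumptions 1 and 2 hold. In (b)–(d), let $\gamma_0,\gamma_1$ be as in Definition 3, put $\Gamma=\gamma_0+\gamma_1$, and suppose that
$$
\gamma\ge2\gamma_0+\gamma_1 .
$$
Then, for every command sequence:

- **(a)** The filter (4) is $\gamma$-safe. Every $\gamma$-safe filter must choose inputs with $L_k(u_k)\ge0$.
- **(b)** $\limsup_k\Delta_k\le\gamma_1\|w_*\|$. In particular, $\Delta_k\to0$ when $w_*=0$.
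- **(c)** For $\epsilon>0$, at most $2J\Gamma W\epsilon^{-1}\mathcal N(\epsilon/4\Gamma)$ steps have $\Delta_k>\gamma_1\|w_*\|+\epsilon$. Here $\mathcal N(a)$ is the size of a smallest $a$-net of $\Theta$.
- **(d)** Suppose also that $\gamma>2\gamma_0+\gamma_1$, $y=x$, $G_0=0$, $w_*=0$, and $F=\Phi(t,x,u)\theta$ with $\Phi$ bounded and $\Theta\subset\mathbb R^p$. Then $\Delta_k=0$ for all large $k$.

**Remark 1.** If a bound $\|w_*\|\le\bar w$ is known and the margin $M_k-\gamma\bar w$ is feasible, applying (4) to that margin gives $M_k\ge0$ under every such perturbation. With $\gamma_1=0$ and $\gamma=2\gamma_0$, the asymptotic buffer is then at most $2\gamma_0\bar w$.

### III.B. Intuition Behind the Filter

The proof shows that $L_k$ dominates
$$
\widetilde L_k(u)=\inf_{\theta\in\Theta}\big[\widehat M^\theta_k(u)+(\gamma-\gamma_0)e_k(\theta)\big]. \tag{5}
$$
When it is feasible, using $\widetilde L_k$ in (4) preserves $\gamma$-safety and (b)–(d).

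This is an error-based buffer with one error per model. Each model may object to an input, and its objection is discounted by its past error. A model can cause an unnecessary override only by incurring a larger error than it ever has before. The errors are monotone and bounded, so such overrides die out whether or not $\theta_*$ is identified.

## IV. The Smallest Buffer for Linear Plants

### IV.A. The Exact Value

We now specialize to
$$
\dot x=Ax+Bu+EF(t,\theta)+Gd,\qquad y=Cx+Dn, \tag{6}
$$
$$
M_k=c^\top x(t_k+\sigma)+\ell^\top F(t_k+\sigma,\theta)+b^\top u_k,\qquad \sigma\in[0,\tau]. \tag{7}
$$
A state constraint at the next sample has $\sigma=\tau$, $\ell=0$, and $b=0$. A high-order CBF inequality with matched uncertainty has $\sigma=0$ and $\ell\neq0$. An exogenous $F$ models regressors that the filter does not steer. The filter may know $F(\cdot,\theta)$ in advance for every $\theta$.

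Fix $q\ge1$ and $R_0,\dots,R_q>0$. Let $\mathcal S$ be the set of signals $s$ with $s^{(q-1)}$ Lipschitz and $\|s^{(j)}\|\le R_j$ for $0\le j\le q$.

**Assumption 3.** The pair $(A,C)$ is detectable, $G$ has full row rank, $G_0=0$, $\mathcal U=\mathbb R^m$, and $M_k$ depends nontrivially on $u_k$.

A family $F$ is *admissible* if it satisfies Assumption 1 and $F(\cdot,\theta)-F(\cdot,\theta')\in\mathcal S$ for all $\theta,\theta'$.

**Definition 4 (Concealable Signals).** A *motion* $(x,s,w)$, with $w=(d,n)$, is a solution of $\dot x=Ax+Es+Gd$. It is *silent* at $t$ if $Cx(t)+Dn(t)=0$. It is a *test motion* if it is defined on $(-\infty,\sigma]$, vanishes in the remote past, and is silent on $(-\infty,0]$.

A signal $s\in\mathcal S$ is *concealable at level $\nu$* if some compactly supported motion $(x',s,w')$ with $\|w'\|\le\nu$ is silent on all of $\mathbb R$.

Write $m(x,s)=c^\top x(\sigma)+\ell^\top s(\sigma)$. With suprema taken over test motions, define
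$$
\gamma_0=\sup\{m(x,0): s=0,\ \|w\|\le1\},
$$
$$
\Omega(\nu)=\sup\{m(x,s):\|w\|\le\nu,\ s\text{ concealable at level }\nu\}. \tag{8}
$$
This $\gamma_0$ is the least gain achievable with known parameters (Appendix II.A). Finally, let
$$
\delta(\gamma)=\sup_{\nu>0}\,[\Omega(\nu)-\gamma\nu],\qquad \gamma_*=\sup_{\nu>0}\Omega(\nu)/\nu . \tag{9}
$$
Then $\delta(\gamma)=0$ exactly when $\gamma\ge\gamma_*$.

Choose $K_o$ so that $A_o=A-K_oC$ is Hurwitz, and set
$$
P_y(\omega)=C(i\omega I-A_o)^{-1}E,\qquad P_m(\omega)=c^\top(i\omega I-A_o)^{-1}E+\ell^\top .
$$

**Theorem 2.** Under Assumption 3, the following hold.

- **(a)** Let $\gamma>\gamma_0$. For every admissible family, the filter (4) is feasible and $\gamma$-safe, and $\limsup_k\Delta_k\le\delta(\gamma)$ whenever $w_*=0$.

  Conversely, for each $\epsilon>0$ there is an admissible family $F=\theta\varphi(t)$, $\theta\in[0,1]$, with $\varphi$ eventually periodic, for which every $\gamma$-safe filter has a run with $w_*=0$ and $\limsup_k\Delta_k\ge\delta(\gamma)-\epsilon$.

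- **(b)** Suppose the constraint is measured exactly, meaning that $\ell=0$ and $c^\top=a^\top C$ for some $a$ with $a^\top D=0$. Then $\gamma_*\le2\gamma_0$. If $E$ has full row rank, then $\gamma_*=2\gamma_0$.

- **(c)** Suppose $D$ has full row rank. Then $\gamma_*<\infty$ if and only if, for some $\beta$,
$$
|P_m(\omega)v|\le\beta|P_y(\omega)v|\quad\text{for all real }\omega\text{ and complex }v. \tag{10}
$$
In particular, $\gamma_*=\infty$ whenever $\ell\ne0$.

- **(d)** Suppose $F$ and $y$ are scalar, $D=\ell=1$, $CA^jE=0$ for $j<r-1$, $CA^{r-1}E=1$, and $P_y(\omega)\neq0$ for all real $\omega$. With $N=r+q$, as $\gamma\to\infty$,
$$
\delta(\gamma)=(1+o(1))\,\frac rN\Big(\frac qN\Big)^{q/r}\kappa_{N,r}^{N/r}\,R_q\,\gamma^{-q/r}. \tag{11}
$$

**Remark 2.** When $\delta(\gamma)>\epsilon$, the lower bound in (a) uses one parameter and a nonzero, eventually periodic regressor. Such a regressor is persistently exciting. The worst-case asymptotic buffer is therefore the same for one persistently excited parameter as for an arbitrary admissible family with no excitation.

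### IV.B. Intuition Behind the Exact Value

A filter that knows only the class $\mathcal S$ must guard against every signal that noise could have hidden in the *past*. By Lemma 1, an adaptive filter eventually needs to guard only against signals that noise could hide in the past *and the future*. Asymptotically, adaptation supplies hindsight.

This explains why (10) involves only the imaginary axis. Right-half-plane zeros obstruct causal unknown-input observers [21], but they do not obstruct the adaptive filter. It also explains why (11) contains the whole-line constant of (1), although the filter is causal.

The factor two has a simple cause. A disturbance can imitate a parameter until the filter relies on it, and then reverse its sign.

## V. Recovering the Ideal Trajectory

Theorems 1 and 2 concern the margin and do not address internal stability. For Problem 3, consider the discrete-time matched plant
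$$
x_{k+1}=Ax_k+B(u_k+s_k),\qquad s_k=F_k(\theta_*)+d_k, \tag{12}
$$
with measured state and constraints $Hx\ge0$. Here $F_k(\theta)=F(k,x_k,\theta)$ is bounded, and $\Theta$ is totally bounded in the supremum distance between the functions $F(\cdot,\cdot,\theta)$. The function $F_k(\cdot)$ is revealed only at time $k$.

Call a real number $\zeta$ a *one-sided zero* if there are $p$ and a nonzero $\eta\ge0$ such that
$$
p^\top(A-\zeta I)+\eta^\top H=0,\qquad p^\top B=0 . \tag{13}
$$
For a single constraint, these are the real invariant zeros.

**Assumption 4.** The pair $(A,B)$ is stabilizable, $B$ has full column rank, and 1 is not a one-sided zero. The rows $a_i^\top$ of $HB$ are linearly independent and scaled to unit length.

The *ideal trajectory* is any bounded solution of $x^m_{k+1}=Ax^m_k+Br_k$ with $x_0^m=x_0$ and $Hx^m_k\ge0$, where $r_k$ is known at time $k$. It may come from any known-parameter safety filter. We seek one causal controller that meets the following objectives for all such families and ideal trajectories:

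- **(O1)** every component of $Hx_k$ is at least $-\gamma\|d\|$;
- **(O2)** $x$ and $u$ are bounded whenever $d$ is bounded;
- **(O3)** $x_k-x^m_k\to0$ when $d=0$.

**Lemma 2.** Let Assumption 4 hold, and suppose no one-sided zero exceeds 1. For every $X_0$ there are exponentially decaying sequences with $X_{j+1}=AX_j+BV_j$ and $HX_j\ge0$ for all $j\ge1$.

Fix such sequences $(X^{i\pm},V^{i\pm})$, starting from $\pm$ the $i$th column of $B$. Extend the $a_i$ to a basis of $\mathbb R^m$ consisting of unit vectors. The past values $s_l$ can be computed from the state. With $e_0=0$, define $\hat s_k$ and $u_k$ by
$$
e_k(\theta)=\max_{l<k}|s_l-F_l(\theta)|,\qquad a_i^\top\hat s_k=\inf_{\theta\in\Theta}\big[a_i^\top F_k(\theta)+e_k(\theta)\big], \tag{14}
$$
$$
u_k=r_k-\hat s_k+\sum_{l<k}\sum_{i,\pm}\tilde s_{l,i}^{\,\pm}\,V^{i\pm}_{k-1-l}. \tag{15}
$$
Here $\tilde s_l=s_l-\hat s_l$, and $\tilde s^{\,\pm}_{l,i}\ge0$ are the positive and negative parts of its $i$th entry.

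**Theorem 3.** Under Assumption 4, (O1)–(O3) can be met if and only if $\gamma\ge2$ and no one-sided zero exceeds 1. More precisely:

- **(a)** If no one-sided zero exceeds 1, then (14)–(15) meets the objectives with $\gamma=2$.
- **(b)** Suppose that $\gamma<2$, or that a one-sided zero exceeds 1. Fix any initial state and ideal trajectory. Every controller satisfying (O1) and (O2) for them has a run with $d=0$ and $\liminf_k|x_k|>0$. It therefore cannot recover an ideal trajectory that tends to zero.

**Remark 3.** If $\theta_*$ is known, taking $\hat s_k=F_k(\theta_*)$ in (15) meets the objectives with $\gamma=1$. The factor two is thus also sharp for matched uncertainty.

## VI. Example and Discussion

Consider $\dot x=u+F(t,\theta)+d$ and $y=x+Dn$, with $D\ge0$.

For the constraint $x(t_{k+1})\ge0$, we have $\gamma_0=\tau+D$ and $\gamma_1=D$. The buffer therefore vanishes at gain $2\tau+3D$ for every totally bounded family. When $D=0$, Theorem 2(b) shows that no smaller gain suffices.

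For the CBF inequality $\alpha x(t_k)+u_k+F(t_k,\theta)\ge0$ with $D=q=1$, Theorem 2(d) gives $\delta(\gamma)\sim R_1/(2\gamma)$. No finite gain removes this buffer. On the same plant, then, the choice of safety certificate decides whether conservatism can vanish. This is consistent with [1], which has no sensor noise and retains a positive buffer.

The results have three main limitations.

- The margin is given. We do not claim to recover the largest parameter-dependent safe set, and input limits enter Theorem 1 only through Assumption 2.
- The count in Theorem 1(c) can be exponential in the number of parameters.
- Evaluating (3) uses the whole record and is nonconvex in general. For linear parametrizations with convex $\Theta$, (14) is a convex program.

## VII. Conclusions and Future Work

For totally bounded uncertainties and feasible, exactly measured constraints, twice the known-parameter gain removes the safety buffer without excitation, and this factor cannot be lowered in general. For the linear class of Section IV, the smallest buffer at any gain above $\gamma_0$ is the value of a non-causal estimation problem. Fixed-memory implementations at the critical gain, and an extension of Theorem 3 to nonlinear constraints, remain open.

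## Appendix I

### I.A. Proof of Lemma 1

Monotonicity follows from $\mathcal W_{k+1}\subseteq\mathcal W_k$.

Let $(\theta,w)\in\mathcal W_k$ have state $x$, and take any $\theta'$. Add $G^\dagger E[F(t,x,u,\theta)-F(t,x,u,\theta')]$ to $d$ on $[0,t_k]$, and add $\xi(\theta)-\xi(\theta')$ to $d_0$. Since $GG^\dagger E=E$, the model $\theta'$ now produces the same state and record. Hence $e_k(\theta')\le e_k(\theta)+\rho(\theta,\theta')$. Together with $e_k(\theta_*)\le\|w_*\|$, this gives $e_k\le W$.

Thus $e_k$ increases pointwise to a 1-Lipschitz limit $e_\infty$. The convergence is uniform on each finite net, and hence on $\Theta$. The last claim holds with $\varepsilon_k=\sup_\theta(e_\infty-e_k)+2^{-k}$. ∎

### I.B. Proof of Theorem 1

**Proof of Claim (a).** The true pair lies in $\mathcal W_k$, so $M_k+\gamma\|w_*\|\ge L_k(u_k)\ge0$.

Conversely, suppose some filter applies $u_k$ with $L_k(u_k)<0$. Choose $(\theta,w)\in\mathcal W_k$ with $M_k(\theta,w,u_k)<-\gamma\|w\|$. If this pair is the true one and the commands are unchanged, induction on the step shows that the filter sees the same records and applies the same $u_0,\dots,u_k$. It is therefore not $\gamma$-safe.

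**Proof of Claim (b).** For $(\theta,w)\in\mathcal W_k$,
$$
M_k(\theta,w,u)+\gamma\|w\|\ge\widehat M_k^\theta(u)+(\gamma-\gamma_0)e_k(\theta),
$$
so $L_k\ge\widetilde L_k$. Now take any $(\theta,w')\in\mathcal W_{k+J}\subseteq\mathcal W_k$. Definition 3 gives
$$
M_k-\gamma_1\|w_*\|\le\check M_k\le M_k(\theta,w',u_k)+\gamma_1\|w'\|\le\widehat M^\theta_k(u_k)+\Gamma\|w'\|.
$$
Take the infimum over $w'$ and compare with (5). This yields
$$
M_k-\widetilde L_k(u_k)\le\gamma_1\|w_*\|+\sup_\theta\big[\Gamma e_{k+J}(\theta)-(\gamma-\gamma_0)e_k(\theta)\big]. \tag{16}
$$
At an override, $\widetilde L_k(u_k)\le0$. Since $\gamma-\gamma_0\ge\Gamma$, it follows for every $k$ that
$$
\Delta_k\le\gamma_1\|w_*\|+\Gamma\sup_\theta\,[e_{k+J}(\theta)-e_k(\theta)]. \tag{17}
$$
The supremum tends to zero by Lemma 1. If $w_*=0$, Claim (a) also gives $\Delta_k\ge0$.

**Proof of Claim (c).** At each step being counted, (17) gives a $\theta$ with $e_{k+J}(\theta)-e_k(\theta)>\epsilon/\Gamma$. By the Lipschitz property, some point of an $(\epsilon/4\Gamma)$-net has an increment above $\epsilon/2\Gamma$. At each net point, the increments sum over $k$ to at most $JW$. The bound follows.

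**Proof of Claim (d).** A consistent pair must reproduce the state. Hence $e_k(\theta)=N_k(\theta-\theta_*)$, where
$$
N_k(v)=\operatorname*{ess\,sup}_{t\le t_k}|G^\dagger E\,\Phi(t,x(t),u(t))v| .
$$
These seminorms increase to a finite seminorm $N_\infty$ and vanish on its kernel. By Dini's theorem, $N_k\to1$ uniformly on the unit sphere of $N_\infty$ in $\mathbb R^p/\ker N_\infty$. Since $\gamma-\gamma_0>\Gamma$, we have $\Gamma N_\infty\le(\gamma-\gamma_0)N_k$ for all large $k$. Then (16) gives $\Delta_k\le0$, while Claim (a) gives $\Delta_k\ge0$. ∎

## Appendix II

### II.A. Results of Assumption 3

Unless stated otherwise, constants in $O(\cdot)$ depend only on the plant, the margin, and $\mathcal S$. The difference of two runs with the same input is a motion. While silent, a motion satisfies
$$
\dot x=A_ox+Es+Gd-K_oDn. \tag{18}
$$
Since $A_o$ is Hurwitz, $\gamma_0$ is finite.

If $\theta$ is known, the margins of two consistent perturbations differ by at most $\gamma_0(\|w\|+\|w'\|)$. Therefore $\inf_w[M_k(\theta,w,u)+\gamma_0\|w\|]$, taken over consistent $w$, is a predictor with gain $\gamma_0$. For $\gamma<\gamma_0$, scaling a nearly extremal test motion gives $L_k=-\infty$ for large $k$, so no filter is $\gamma$-safe.

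Treating $Es$ as the disturbance $GG^\dagger Es$, we find for every test motion with $\|s\|\le R_0$ that
$$
|m(x,s)|\le\gamma_0\|w\|+O(1). \tag{19}
$$
Hence, for $\gamma\ge\gamma_0$, $L_k$ is finite. It is affine and nonconstant in $u$, so Assumption 2 holds. Also, $\delta$ is finite and convex on $[\gamma_0,\infty)$, and thus continuous on $(\gamma_0,\infty)$.

**Lemma 3.** Let $T\ge\max\{1,2\tau\}$, and let $s$ satisfy the bounds of $\mathcal S$ on $[-T,T]$. Let the motion $(x',s,w')$ be silent on $[-T,T]$. Let $(x,s,w)$ be a motion on $[-T,\sigma]$ that is silent on $[-T,0]$. If $\|w\|,\|w'\|\le\nu$ and $\|x\|,\|x'\|\le X$, then
$$
|m(x,s)|\le(1+O(1/T))\,\Omega\big(\nu+O(X/T)\big).
$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Multiply both motions by $\chi_T(t)=\chi(t/T)$. Add $G^\dagger\dot\chi_Tx$ and $G^\dagger\dot\chi_Tx'$ to their respective disturbances.

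The results are a test motion and a compactly supported motion that is silent everywhere. Both have level $\nu+O(X/T)$, and $m$ is unchanged. By the Leibniz rule, $\chi_Ts\in(1+O(1/T))\mathcal S$. Divide by this factor, and reverse all signs if necessary. ∎

### II.B. Proof of Theorem 2

**Proof of Claim (a), upper bound.** Safety follows from Theorem 1(a). Let $w_*=0$, fix a large $T$, and take $t_k\ge T$ and $(\theta,w)\in\mathcal W_k$. By Lemma 1, some $(\theta,w')$ reproduces the record through time $t_k+T$ and satisfies $\|w'\|\le\nu:=\|w\|+\varepsilon_k$.

Subtract the true run from these two runs, and shift $t_k$ to 0. The resulting motions share $s=F(\cdot,\theta)-F(\cdot,\theta_*)$. They satisfy Lemma 3 with $X=O(1+\nu)$, by (18). So, for some $\eta=O(1/T)$,
$$
M_k-M_k(\theta,w,u_k)\le(1+\eta)\,\Omega\big((1+\eta)\nu+\eta\big).
$$
Put $\gamma'=\gamma/(1+\eta)^2$ and use $\Omega(\mu)\le\delta(\gamma')+\gamma'\mu$. Subtracting $\gamma\|w\|$ and taking the supremum over $\mathcal W_k$ gives
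$$
M_k-L_k(u_k)\le(1+\eta)\delta(\gamma')+\gamma\eta+\gamma\varepsilon_k .
$$
At an override, $L_k(u_k)=0$. Let $k\to\infty$ and then $T\to\infty$, using the continuity of $\delta$.

**Proof of Claim (a), lower bound.** We may assume $\epsilon<\delta(\gamma)$. Choose a level $\nu$, a test motion $(x,s,w)$, and a concealing motion $(x',s,w')$ as in (8), with signs such that
$$
-m(x,s)-\gamma\nu\ge\delta(\gamma)-\epsilon .
$$
Let all their supports lie in $[-T,T]$. Take a multiple $P>2T$ of $\tau$, and set $\varphi(t)=\sum_{j\ge1}s(t-jP)$. Then $\varphi\in\mathcal S$, so the family $\theta\varphi$ is admissible.

Run any $\gamma$-safe filter with $\theta_*=0$ and $w_*=0$. At each step, issue a command whose true margin is zero. Fix $k$ with $t_k=jP$. Consider a second run with the same commands and $\theta=1$, perturbed by copies of $w'$ on blocks $1,\dots,j-1$ and by a copy of $w$ on block $j$.

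The two records agree through $t_k$, so the filter applies the same $u_k$. Safety of the second run gives $M_k+m(x,s)\ge-\gamma\nu$, where $M_k$ is the margin in the first run. Thus $M_k\ge\delta(\gamma)-\epsilon>0$. The command was therefore overridden, and $\Delta_k=M_k$. This holds for every $j$.

**Proof of Claim (b).** For any motions in (8), $(x-x',0,w-w')$ is a test motion. Therefore
$$
m(x,s)\le m(x',s)+2\gamma_0\nu . \tag{20}
$$
Here $m(x',s)=a^\top Cx'(\sigma)=-a^\top Dn'(\sigma)=0$, so $\gamma_*\le2\gamma_0$.

Now let $E$ have full row rank. Take a test motion $(x^\circ,0,w^\circ)$ with $\|w^\circ\|\le1$ and $c^\top x^\circ(\sigma)>\gamma_0-\epsilon$. For $t\le0$, put $(x',s,w')=(-x^\circ,0,-w^\circ)$. For $t>0$, with $\chi$ as in Lemma 3, put
$$
x'=-\chi(t)x^\circ(0),\quad n'=-\chi(t)n^\circ(0),\quad d'=-d^\circ\mathbf 1_{(0,\sigma]},\quad s=E^\dagger(\dot x'-Ax'-Gd').
$$
This motion is compactly supported and silent everywhere, with $\|w'\|\le1$. Moreover, $(x'+2x^\circ,s,w^\circ)$ is a test motion with $m=2c^\top x^\circ(\sigma)$.

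Convolve both motions with a smooth probability density supported in a short interval $[0,h]$. This preserves their silence and their perturbation bounds. It makes $s$ smooth and changes $m$ arbitrarily little. After multiplication by a small $\nu>0$, the signal $s$ lies in $\mathcal S$. Hence $\Omega(\nu)\ge(2\gamma_0-3\epsilon)\nu$ for some $\nu>0$, and $\gamma_*\ge2\gamma_0$.

**Proof of Claim (c).** Suppose $\gamma_*<\infty$. Given $\omega$ and $v$, rescale $v$ by a complex number so that $P_m(\omega)v\ge0$ and the following $s$ lies in $\mathcal S$:
$$
s=\operatorname{Re}\big(e^{i\omega(t-\sigma)}v\big),\qquad x=\operatorname{Re}\big(e^{i\omega(t-\sigma)}(i\omega I-A_o)^{-1}Ev\big).
$$
With $d=-G^\dagger K_oCx$ and $n=-D^\dagger Cx$, this is a bounded motion that is silent everywhere. It has $\|w\|=O(|P_yv|)$ and $m=P_mv$. Lemma 3 with $x'=x$ and $T\to\infty$ gives (10).

Conversely, assume (10) and put $Y=P_mP_y^\dagger$. Then $P_m=YP_y$ and $|Y|\le\beta$. Away from the finitely many points where $P_y$ loses rank, $Y$ is rational in $\omega$. A bounded rational function on $\mathbb R$ is a constant plus the Fourier transform of an integrable two-sided kernel. So $Y$ acts boundedly in the supremum norm.

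Consider a concealing motion of level $\nu$. Use (18) to write $x'=x_1+x_2$, where $x_1$ is the response to $Gd'-K_oDn'$ and $x_2$ is the response to $Es$. Then
$$
\|x_1\|+\|\dot x_1\|=O(\nu),\qquad y_2:=Cx_2=-Dn'-Cx_1=O(\nu). \tag{21}
$$
The signals $y_2$ and $c^\top x_2+\ell^\top s$ are continuous and square integrable, and the second is obtained from the first by the multiplier $Y$. Hence $m(x',s)=O(\nu)$, and (20) gives $\gamma_*<\infty$.

Finally, $P_y\to0$ and $P_m\to\ell^\top$ as $\omega\to\infty$. So (10) fails if $\ell\ne0$.

**Proof of Claim (d).** We first show that, as $\nu\to0$,
$$
\Omega(\nu)=(1+o(1))\,\kappa_{N,r}R_q^{r/N}\nu^{q/N}. \tag{22}
$$

*Upper bound.* Take motions as in (8), with the decomposition (21). Let $z=(\frac{d}{dt}+1)^{-r}s$. It is obtained from $y_2$ by the multiplier $[(i\omega+1)^rP_y(\omega)]^{-1}$. Output injection preserves the relative degree and the leading coefficient. This multiplier is therefore 1 plus the transform of an integrable kernel of bounded variation. By (21),
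$$
z=-n'+\psi,\qquad \|\psi\|+\|\dot\psi\|=O(\nu).
$$

Since $s\in\mathcal S$, we have $\|z^{(N)}\|=O(1)$. Then (1) gives $\|z^{(j)}\|=O(\nu^{1-j/N})$ for $j<N$. The identity $(\frac d{dt}+1)^rz^{(q)}=s^{(q)}$ now yields $\|z^{(N)}\|\le R_q+o(1)$.

Mollify $\psi$ at a fixed scale $h$ to obtain $\psi_h$. Then $\|z-\psi_h\|\le(1+O(h))\nu$. The derivatives of $\psi_h$ are $O(\nu)$, with constants depending on $h$. Apply (1) to $z-\psi_h$, and let first $\nu$ and then $h$ tend to zero. This gives, uniformly over the motions,
$$
\|z^{(r)}\|\le(1+o(1))\kappa_{N,r}R_q^{r/N}\nu^{q/N}.
$$
Both $s-z^{(r)}$ and $x_2=(\frac d{dt}-A_o)^{-1}E(\frac d{dt}+1)^rz$ are $O(\sum_{j<r}\|z^{(j)}\|)=o(\nu^{q/N})$. The upper bound in (22) follows from (20) and (21).

*Lower bound.* Let $z$ be the Euler spline with $\|z\|=\nu$ and $\|z^{(N)}\|=R_q$, shifted so that $z^{(r)}(\sigma)=\|z^{(r)}\|$. Let $z^{(-1)}$ be its zero-mean primitive. By scaling, $\|z^{(j)}\|=O(\nu^{1-j/N})$ for $-1\le j\le N$. Put
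$$
s=z^{(r)},\qquad x=\sum_{j=0}^rA^jEz^{(r-1-j)},\qquad d=-G^\dagger A^{r+1}Ez^{(-1)},\qquad n=-Cx .
$$
Differentiation shows that this is a motion, and it is silent everywhere. Since $Cx=z+CA^rEz^{(-1)}$, its level is $(1+o(1))\nu$. For small $\nu$ we have $s\in\mathcal S$ and $m=(1+o(1))\|z^{(r)}\|$. Lemma 3 with $x'=x$ and $T$ large, together with the monotonicity of $\Omega$, completes the proof of (22).

By (19), only $\nu=O(1/\gamma)$ can contribute positively to (9) as $\gamma\to\infty$. Maximizing $\kappa_{N,r}R_q^{r/N}\nu^{q/N}-\gamma\nu$ over $\nu$ gives (11). ∎

## Appendix III

### III.A. Proof of Lemma 2

Since $HB$ is onto, there is $K$ such that $A_1=A+BK$ satisfies $HA_1=0$. Let $\mathcal V=\{v:HBv\ge0\}$, a cone with nonempty interior. Along $X_{j+1}=A_1X_j+Bv_j$ with $v_j\in\mathcal V$, we have $HX_{j+1}\ge0$. It thus suffices to reach the stable subspace of $A_1$ in finitely many steps and then apply $v_j=0$.

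Pass to the quotient by that subspace. The induced pair $(\bar A,\bar B)$ is controllable, and all eigenvalues of $\bar A$ have modulus at least 1. The states that can be steered to zero form the convex cone $-\bigcup_{l}\sum_{j=1}^l\bar A^{-j}\bar B\mathcal V$. If this is not the whole space, then
$$
\mathcal D=\{\mu:\mu^\top\bar A^{-j}\bar Bv\ge0\ \text{ for all }j\ge1,\ v\in\mathcal V\}
$$
is a nonzero closed convex cone. It is invariant under $\bar A^{-\top}$. By controllability, it contains no line. Brouwer's theorem on a compact base of $\mathcal D$ therefore gives an eigenvector $\mu\in\mathcal D$ with a positive eigenvalue.

Lifting $\mu$ to the original space, we obtain $\mu^\top A_1=\zeta\mu^\top$ with $\zeta\ge1$, and $\mu^\top Bv\ge0$ on $\mathcal V$. By Farkas' lemma, $\mu^\top B=\eta_0^\top HB$ for some $\eta_0\ge0$. Stabilizability gives $\eta_0\ne0$.

Put $p=H^\top\eta_0-\mu$. Then $p^\top B=0$ and
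$$
p^\top A=p^\top A_1=-\zeta\mu^\top=\zeta p^\top-\zeta\eta_0^\top H .
$$
This is (13) with $\eta=\zeta\eta_0$ and $\zeta\ge1$, a contradiction. ∎

### III.B. Proof of Theorem 3

**Proof of Claim (a).** By (14),
$$
a_i^\top\tilde s_k=\sup_\theta\big[a_i^\top(s_k-F_k(\theta))-e_k(\theta)\big].
$$
Taking $\theta=\theta_*$ for the lower bound, and using the definition of $e_{k+1}$ for the upper bound, we get
$$
-2\|d\|\le a_i^\top\tilde s_k\le\sup_\theta\,[e_{k+1}(\theta)-e_k(\theta)]. \tag{23}
$$
The functions $e_k$ are monotone, bounded, and 1-Lipschitz. As in Lemma 1, the right side tends to zero. Since the $a_i$ form a basis, $\tilde s_k$ is bounded, and it tends to zero if $d=0$.

Induction using (12) and (15) gives
$$
x_{k+1}-x^m_{k+1}=B\tilde s_k+\sum_{l<k}\sum_{i,\pm}\tilde s^{\,\pm}_{l,i}X^{i\pm}_{k-l}.
$$
Hence $Hx_{k+1}\ge HB\tilde s_k$, and (23) gives (O1) with $\gamma=2$. The exponential decay of $X^{i\pm}$ and $V^{i\pm}$ gives (O2) and (O3).

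**Proof of Claim (b).** In both cases, take $\Theta=[0,1]$.

*Case 1) $\gamma<2$.* Let $F_k(\theta)=\theta a_1$, and consider the run with $\theta_*=1$ and $d=0$. Up to time $k$, it is indistinguishable from the run with $\theta_*=0$, $d_l=a_1$ for $l<k$, and $d_k=-a_1$. In the second run, $\|d\|=1$ and the first component of $Hx_{k+1}$ is smaller by 2. By (O1), the first run satisfies $(Hx_{k+1})_1\ge2-\gamma>0$ for every $k$.

*Case 2) A one-sided zero $\zeta>1$ exists.* By (13), every run satisfies $p^\top x_{k+1}=\zeta p^\top x_k-\eta^\top Hx_k$. In a bounded run with $Hx\ge0$, this implies
$$
p^\top x_k=\sum_{j\ge0}\zeta^{-j-1}\eta^\top Hx_{k+j}\ge\zeta^{-1}\eta^\top Hx_k . \tag{24}
$$
Let $v=B^\top H^\top\eta$, which is nonzero. Consider the quiet run with $F\equiv0$ and $d=0$. For a fixed $k$, compare it with the family that has $F_k(\theta)=\theta v$ and vanishes at all other times.

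The noise-free runs of this family with $\theta_*=0$ and $\theta_*=1$ have the same $x_k$ as the quiet run. Since $p^\top B=0$, all three runs have the same value of $p^\top x_{k+1}$. The two new runs apply the same $u_k$, so their values of $\eta^\top Hx_{k+1}$ differ by $|v|^2$. Both values are nonnegative by (O1), so one is at least $|v|^2$.

By (O2) and (24), the quiet run therefore satisfies $p^\top x_{k+1}\ge|v|^2/\zeta$ for every $k$. ∎
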